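# Near-Minimax Utility of One-Shot and Few-Round Multi-Party Convex Learning with Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parties that share differentially private data hope to learn more than they could alone. We determine how much more, in the worst case over Lipschitz convex losses. Each of $g$ parties holds $n$ independent records from one population, and the model has $p\le n$ parameters. After $r$ rounds of public, differentially private releases, one party fits a model using the releases and its own raw data. We show that the minimax excess risk is that of $n\min\{g,(n/p)^{1-2^{-r}}\}$ raw records. This holds for constant $\epsilon\le1$ and $0<\delta\le1/(4gnr^2)$, up to factors polynomial in $r$ and $\log(1/\delta)$, when $p$ exceeds such a factor. In this range, one release from every party is worth $\min\{g,\sqrt{n/p}\}$ parties' raw data, and $O(\log\log n)$ rounds reach the pooled rate if $g\le n/p$. The one-round lower bound holds for median regression and covers every method of synthesizing, merging, and analyzing the data, also under pure differential privacy. For Lipschitz convex regression losses and $\delta>0$, merged synthetic data with one correction vector per party give a user with no raw data the same exponent in $n$, with a worse dependence on $p$.**

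***Index Terms*—data synthesis, differential privacy, multi-party, minimax risk, federated learning, median regression, utility**

## I. Introduction

### A. Background and Motivation

Hospitals, schools, and agencies often record the same attributes on different individuals. Su and Liu [1] studied a simple way to combine such data under differential privacy (DP) [2]: every party releases a synthetic data set once, and the releases are merged horizontally. Unlike federated learning, this requires no further contact among the parties. They conjectured that, with enough parties, the merged data carry more information than the raw data of an individual party. They examined this for perturbed histograms, and left other synthesizers, high-dimensional data, and an information-theoretic treatment for future work.

A party deciding whether to join needs a quantitative answer. How many raw records are the releases worth? Does their value keep growing with the number of parties? What is lost by releasing only once?

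### B. Our Approach and Contributions

We measure information by the minimax excess risk for Lipschitz convex losses. With $m$ raw records this risk is of order $m^{-1/2}$, so every form of sharing has an equivalent sample size. Our main result (Theorem 1) shows that, for a participating party, $r$ rounds of sharing have equivalent sample size

$$n_{\rm eq}=n\min\{g,\ (n/p)^{1-2^{-r}}\}.\tag{1}$$

The result assumes constant $\epsilon\le 1$, $0<\delta\le1/(4gnr^2)$, and $\mathrm{poly}(r,\log(1/\delta))\le p\le n$. It holds up to $\mathrm{poly}(r,\log(1/\delta))$ factors, which Table I omits.

TABLE I. MINIMAX EXCESS RISK FOR A PARTICIPATING PARTY

| sharing | excess risk | worth, in parties |
|---|---|---|
| none | $n^{-1/2}$ | $1$ |
| one round | $(gn)^{-1/2}+p^{1/4}n^{-3/4}$ | $\min\{g,(n/p)^{1/2}\}$ |
| two rounds | $(gn)^{-1/2}+p^{3/8}n^{-7/8}$ | $\min\{g,(n/p)^{3/4}\}$ |
| $\lceil\log_2\log n\rceil$ rounds | $(gn)^{-1/2}+p^{1/2}n^{-1}$ | $\min\{g,n/p\}$ |

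The upper bound (Theorem 2) needs no smoothness, strong convexity, or density assumption. Under pure DP it has the same exponent in $n$ and a larger exponent in $p$. The lower bound (Theorem 4) places no restriction on computation or on the form or length of the releases. It therefore applies to every version of horizontal merging. For regression losses, Theorem 3 shows that a user who sees only merged synthetic data and correction vectors can also attain the one-round exponent $3/4$ in $n$.

### C. Related Work

With unrestricted interaction, Lowy and Razaviyayn [3] showed that the optimal excess risk is $(gn)^{-1/2}+\sqrt{p}/(\epsilon n\sqrt g)$, up to logarithms. For nonsmooth losses, constant $\epsilon$, and $p\le n$, Gao et al. [4] attain this in $\tilde O(\sqrt{gn})$ rounds, even when the populations differ. They leave a round lower bound for private algorithms and Lipschitz losses open. For a common population and $g\le n/p$, we reduce the number of rounds to $O(\log\log n)$. Auddy et al. [5] bound the mean squared error of multi-round private estimators through the van Trees inequality.

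For parties with one record each, Dagan and Feldman [7] proved that noninteractive convex learning can require exponentially many parties, answering a question in [6]. Their result does not say what larger parties can do. One-round learning under a limit on message length, without privacy, is studied in [8]. We know of no earlier result giving (1), even for $r=1$.

Our protocol corrects a local objective by a shared gradient, as in [9], [10]. Those analyses use smoothness, and the few-round guarantees for quantile regression in [11] use a regular noise density. We instead split the loss into an affine part and a nonnegative remainder, as in [12], and control the remainder through the generalization property of DP [13]. The private solvers are adapted from [14], [15], and the synthesizer is that of [16].

The lower bound draws on chain constructions from parallel and distributed optimization [17], [18], masked and sparse parities [19], [20], and the correlation argument of [21]. The new ingredients are a chain whose weights are matched to what one party can detect, and an argument showing that private parties uncover at most one link per round.

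## II. Preliminaries

### A. Definitions

**Definition 1 ($(\epsilon,\delta)$-DP).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for every event $E$ and all $D,D'$ that differ by replacing one record. The case $\delta=0$ is pure DP [2].

We use three standard facts.

- *Gaussian mechanism* [22]. Let $\zeta\le1$ and $\delta'\le1/e$. Answering $T$ adaptive queries of $l_2$ sensitivity $\Delta$ with noise of standard deviation $\Delta\sqrt{8T\log(1/\delta')}/\zeta$ per coordinate is $(\zeta,\delta')$-DP.
- *Exponential mechanism* [23]. Given a score of sensitivity $\Delta$ on a finite set $\mathcal N$, a $(\zeta,0)$-DP mechanism selects an element whose expected score exceeds the minimum by at most $2\Delta\log|\mathcal N|/\zeta$.
- *Parallel composition.* Adaptively chosen $(\epsilon,\delta)$-DP mechanisms applied to fixed disjoint blocks of records are jointly $(\epsilon,\delta)$-DP.

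**Definition 2 ($r$-round private protocol).** In round $t=1,\dots,r$, the parties simultaneously post messages $W_{k,t}$. Party $k$ draws its post from a distribution determined by its data $D_k$ and the transcript $T_{t-1}$ of earlier posts. The initial transcript $T_0$ may hold public randomness. The full transcript $T_r$ must be $(\epsilon,\delta)$-DP as a function of all the records. Party 1 then computes a possibly randomized estimate $\hat\beta$ from $(T_r,D_1)$.

Records may be reused across rounds. Private memory adds no power, since a party can redraw it conditionally on its data and the transcript. Horizontal merging is a one-round protocol.

### B. Problem Setting

The sets $D_1,\dots,D_g$ each contain $n$ records, all drawn independently from an unknown $P$. The loss $\ell(\beta;z)$ is convex and 1-Lipschitz in $\beta\in\mathbb R^p$, and the parameter lies in the Euclidean unit ball $\mathbb B$. An example is *median regression*, where $\ell(\beta;x,y)=|y-x^T\beta|$ with $\|x\|\le1$ and $|y|\le1$.

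Write $Pf$ for the mean of $f$ under $P$, and $P_Sf$ for its average over a sample $S$. Subtracting $\ell(0;z)$ if necessary, let $L(\beta)=P\ell(\beta;\cdot)$. Let $\beta^*$ minimize $L$ over $\mathbb B$. The excess risk is $\mathcal E(\beta)=L(\beta)-L(\beta^*)$, and the minimax risk is

$$R_r=\sup_\ell\ \inf_{r\text{-round private protocols}}\ \sup_P\ \mathbb E\,\mathcal E(\hat\beta).$$

We also write

$$\psi_r=n^{-1/2}(p/n)^{(1-2^{-r})/2},\qquad\text{so that}\qquad n_{\rm eq}^{-1/2}=\max\{(gn)^{-1/2},\psi_r\}.$$

All spaces are standard Borel and all maps are measurable. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of logarithms of $g,n,p,1/\epsilon,1/\delta$.

## III. Theoretical Analysis

We first state the minimax rate and deduce it from the upper bound in Sec. III-B and the lower bound in Sec. III-D. Sec. III-C treats merged synthetic data.

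### A. Minimax Rate

**Theorem 1 (value of $r$ rounds of sharing).** *There is an absolute constant $C$ with the following property. Let $r\ge1$, $0<\epsilon\le1$, $0<\delta\le1/(4gnr^2)$, and $w=r\log(1/\delta)$. If $w^C\le p\le n$, then*

$$w^{-C}\,n_{\rm eq}^{-1/2}\ \le\ R_r\ \le\ \epsilon^{-1}w^{C}\,n_{\rm eq}^{-1/2}.$$

*Proof.* Since $w\ge\log4>1$, powers of $w$ absorb constants. The upper bound follows from Theorem 2, because $\log(n/\delta)\le2\log(1/\delta)$ and $\sqrt p/n\le\psi_r$.

For the lower bound, first take median regression with $x=e_1$ and $y\in\{-1,1\}$ of mean $\pm\eta$, where $\eta=1/(4\sqrt{gn})$. Then $\mathcal E(\beta)=\eta(1\mp\beta_1)$. By Pinsker's inequality, the two laws of all $gn$ records are within total variation $1/2$. Hence $R_r\ge\eta/4$.

Next apply Theorem 4, where $\Lambda\le3\log(1/\delta)$. If $(n/p)^{2^{-r}}\ge(12\Lambda)^4$, part (a) gives $R_r\ge w^{-C}\psi_r$. Otherwise

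$$\psi_r=(\sqrt p/n)(n/p)^{2^{-r-1}}\le(12\Lambda)^2\sqrt p/n,$$

and part (b) gives the same conclusion. □

**Corollary 1 (rounds needed to match pooled data).** *Fix $\epsilon\in(0,1]$, $a\in(0,1)$, and $c>0$. Let $p=\lceil n^a\rceil$, $g=\lceil n^c\rceil$, and $\delta=n^{-\log n}$. Let $r^*$ be the least $r\ge1$ with $R_r\le(\log n)^{4C}(gn)^{-1/2}$. As $n\to\infty$:*

1. *if $c<1-a$, then eventually $r^*=\lceil\log_2\frac{1-a}{1-a-c}\rceil$;*
2. *if $c=1-a$, then $r^*=(1+o(1))\log_2\log n$;*
3. *if $c>1-a$, then eventually $r^*\ge n^{c'}$ for some $c'=c'(a,c)>0$.*

*Proof.* For $r\le\log n$ we have $w\le\log^3n$, so Theorem 1 applies. A fixed $r$ suffices exactly when $(1-a)(1-2^{-r})\ge c$, which gives the first case.

In the second case, $r=\lceil\log_2\log n\rceil$ suffices because $(n/p)^{2^{-r}}\le e$. Any smaller sufficient $r$ must have $(n/p)^{2^{-r}}\le(\log n)^{O(1)}$, so $r\ge\log_2\log n-O(\log\log\log n)$.

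In the third case, take $c'$ small enough. For all $r\le n^{c'}$, Theorem 1 gives $R_r\ge w^{-C}\sqrt p/n$, which exceeds $(gn)^{-1/2}$ by a power of $n$. □

### B. Upper Bound

**Theorem 2 (risk of an $r$-round protocol).** *Let $0<\epsilon\le1$, $0\le\delta<1$, and $N=\lfloor n/(2r+1)\rfloor\ge1$. Put*

$$\kappa=\frac{\sqrt{p\log(n/\delta)}}{N}\ \text{ if }\delta>0,\qquad\kappa=\frac{p\log(3n)}{N}\ \text{ if }\delta=0.$$

*For every convex 1-Lipschitz loss there is an $r$-round private protocol such that, for every $P$,*

$$\mathbb E\,\mathcal E(\hat\beta)=O\Big((gN)^{-1/2}+\kappa^{1-2^{-r}}N^{-2^{-r-1}}+\kappa/\epsilon\Big).$$

*The transcript and $\hat\beta$ are jointly $(\epsilon,\delta)$-DP.*

*Proof.* Replace $\ell$ by its Moreau envelope $\min_b\{\ell(b;z)+\frac n2\|b-\beta\|^2\}$. The envelope is convex and 1-Lipschitz, has an $n$-Lipschitz gradient, and is within $1/(2n)$ of $\ell$. The resulting change in excess risk is $O(\kappa)$. Put $\delta'=\delta/n$.

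An *anchor* is a finitely supported distribution $\mu$ on $\mathbb B$. Define

$$G_\mu(z)=\mathbb E_{a\sim\mu}\nabla\ell(a;z),$$

$$B_\mu(\beta;z)=\mathbb E_{a\sim\mu}\big[\ell(\beta;z)-\ell(a;z)-\langle\nabla\ell(a;z),\beta-a\rangle\big].$$

Thus $\ell$ is an affine function with slope $G_\mu$ plus a remainder $B_\mu$, which lies in $[0,4]$ on $\mathbb B$. The parties can estimate the mean slope together, but each must estimate the remainder alone. We therefore want anchors with small remainders, and we measure an anchor by

$$\Gamma(\mu)=\max_{\beta\in\mathbb B}\big\{\mathbb E_{a\sim\mu}\langle\nabla L(a),a-\beta\rangle-\mathcal E(\beta)\big\}.$$

The function $\Gamma$ is convex in $\mu$. It vanishes at the point mass at $\beta^*$, by first-order optimality. Moreover,

$$\mathbb E_{a\sim\mu}\mathcal E(a)\le\Gamma(\mu),\qquad PB_\mu(\beta)\le2\mathcal E(\beta)+\Gamma(\mu).\tag{2}$$

The first inequality follows from convexity of $L$ on taking $\beta=\beta^*$. The second follows from the identity $PB_\mu(\beta)=\mathcal E(\beta)-\mathbb E_\mu\mathcal E(a)+\mathbb E_\mu\langle\nabla L(a),a-\beta\rangle$.

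Given a block $S$ of $N$ records and an estimate $v$ of $PG_\mu$, consider the corrected objective

$$F(\beta)=P_S\ell(\beta)+\langle v-P_SG_\mu,\beta\rangle.\tag{3}$$

For an anchor $\nu$, let $\mathrm{gap}_F(\nu)=\max_{\beta\in\mathbb B}\mathbb E_{a\sim\nu}\langle\nabla F(a),a-\beta\rangle$.

**Lemma 1 (private solver).** *Fix $\mu$, $v\in\mathbb B$, and $\zeta\in(0,1]$. There is a $(\zeta,\delta')$-DP algorithm that maps $S$ to an anchor $\nu$ with $\mathbb E\,\mathrm{gap}_F(\nu)=O(\kappa/\zeta)$. The same holds for $F=P_S\ell$.*

*Proof.* In either case $\|\nabla F\|\le3$, and $\nabla F(a)$ has sensitivity at most $4/N$.

If $\delta>0$, run $T=N^2$ steps of projected gradient descent from $a_1=0$ with step size $h$. Add independent noise $Z_i\sim\mathcal N(0,\sigma^2I)$ to the gradients, where $\sigma=4\sqrt{8\log(1/\delta')}/\zeta$. Let $\nu$ be uniform on $a_1,\dots,a_T$. Telescoping $\|a_i-\beta\|^2$ gives, for every $\beta\in\mathbb B$,

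$$\sum_i\langle\nabla F(a_i)+Z_i,a_i-\beta\rangle\le\frac1{2h}+\frac h2\sum_i\|\nabla F(a_i)+Z_i\|^2.$$

Also $\mathbb E\langle Z_i,a_i\rangle=0$ and $\mathbb E\|\sum_iZ_i\|\le\sigma\sqrt{pT}$. With $h=(T(9+p\sigma^2))^{-1/2}$, the expected gap is at most $(3+2\sigma\sqrt p)/N=O(\kappa/\zeta)$.

If $\delta=0$, let $\nu$ be a point mass. The score $a\mapsto\max_{\beta\in\mathbb B}\langle\nabla F(a),a-\beta\rangle$ has sensitivity at most $8/N$, is $(2n+3)$-Lipschitz, and vanishes at a minimizer of $F$. Apply the exponential mechanism on an $n^{-2}$-net of $\mathbb B$ with at most $(3n^2)^p$ points. □

The next lemma is the main step. It shows that solving (3) with privacy budget $\zeta$ shrinks $\Gamma$ by a factor of order $\zeta$, up to the errors of the solver and of $v$.

**Lemma 2 (anchor refinement).** *Fix $\mu$ and $\zeta\le1/6$. Let $S\sim P^N$, and let $\nu$ be a $(\zeta,\delta')$-DP function of $S$. For any random vector $v$, which may depend on $S$, and for $F$ as in (3),*

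$$\mathbb E\,\Gamma(\nu)\le6\zeta\,\Gamma(\mu)+2\,\mathbb E\,\mathrm{gap}_F(\nu)+4\,\mathbb E\|v-PG_\mu\|+24\delta'.$$

*Proof.* Let $\beta=\beta(\nu)$ attain the maximum in $\Gamma(\nu)$. Define

$$H(z)=\mathbb E_{a\sim\nu}B_\mu(a;z)+B_\nu(\beta;z)\in[0,8],\qquad J(z)=B_\mu(\beta;z)\in[0,4].$$

Expanding the definitions gives $H(z)-J(z)=\mathbb E_{a\sim\nu}\langle\nabla\ell(a;z)-G_\mu(z),a-\beta\rangle$. Therefore

$$\begin{aligned}\Gamma(\nu)+\mathcal E(\beta)&=\mathbb E_{a\sim\nu}\langle\nabla L(a),a-\beta\rangle\\&\le\mathrm{gap}_F(\nu)+2\|v-PG_\mu\|+(P-P_S)(H-J).\end{aligned}\tag{4}$$

The functions $H$ and $J$ depend on $S$ only through $\nu$. Evaluate them at the $i$-th record, and compare with a run in which that record is replaced by an independent copy. Applying DP and averaging over $i$ gives

$$\mathbb E\,PH\le e^\zeta\,\mathbb E\,P_SH+8\delta',\qquad\mathbb E\,P_SJ\le e^\zeta\,\mathbb E\,PJ+4\delta'.$$

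Hence $\mathbb E(P-P_S)(H-J)\le\zeta\,\mathbb E[PH+2PJ]+12\delta'$. By (2),

$$PH+2PJ\le3\Gamma(\nu)+3\Gamma(\mu)+6\mathcal E(\beta).$$

Take expectations in (4). Since $\zeta\le1/6$, the left side absorbs the terms $6\zeta\mathcal E(\beta)$ and $3\zeta\Gamma(\nu)$, leaving at least $\frac12\mathbb E\,\Gamma(\nu)$. □

*The protocol.* Set $\tau_1=\max\{N^{-1/2},\kappa\}$ and $\zeta_1=\min\{\epsilon,1/12\}$. For $t\ge1$, set

$$\tau_{t+1}=\sqrt{\kappa\tau_t},\qquad\zeta_{t+1}=\min\{\epsilon,\tfrac1{12}\sqrt{\kappa/\tau_t}\}.$$

Each party forms $2r+1$ disjoint blocks of $N$ records. In round $t$, party $k$ does the following.

1. It applies Lemma 1 to a fresh block with budget $\zeta_t$, and posts the anchor $\nu_{k,t}$. For $t=1$ it uses $F=P_S\ell$. For $t>1$ it uses (3) with $(\mu,v)=(\mu_{t-1},v_{t-1})$.
2. It posts $v_{k,t}$, the average of $G_{\nu_{k,t}}$ over another fresh block plus centered noise.

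In step 2 we use the $(\epsilon,\delta')$-DP Gaussian mechanism if $\delta>0$, and noise with density proportional to $e^{-N\epsilon\|\cdot\|/2}$ if $\delta=0$. In both cases the noise has mean squared norm $O(\kappa^2/\epsilon^2)$.

Let $\mu_t=g^{-1}\sum_k\nu_{k,t}$, and let $v_t$ be the projection of $g^{-1}\sum_kv_{k,t}$ onto $\mathbb B$. After round $r$, party 1 performs step 1 with $t=r+1$ and outputs the mean $\hat\beta$ of $\nu_{1,r+1}$. Privacy follows from parallel composition.

*The risk.* Given all anchors of round $t$, the vectors $v_{k,t}$ are independent and their average has mean $PG_{\mu_t}\in\mathbb B$. Thus

$$\mathbb E\|v_t-PG_{\mu_t}\|=O(b),\qquad b=(gN)^{-1/2}+\kappa/\epsilon.\tag{5}$$

The same bound holds before projection.

Let $\gamma_t=\mathbb E\,\Gamma(\nu_{1,t})$. By symmetry and convexity, $\mathbb E\,\Gamma(\mu_t)\le\gamma_t$. To bound $\gamma_1$, apply Lemma 2 with $\mu$ the point mass at $\beta^*$ and $v=P_SG_\mu$. Then (3) equals $P_S\ell$, $\Gamma(\mu)=0$, and $\mathbb E\|v-PG_\mu\|\le N^{-1/2}$. For later rounds, apply Lemmas 1 and 2 conditionally on the past. For an absolute constant $C_1$, this gives

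$$\gamma_1\le C_1(\tau_1+b),\qquad\gamma_{t+1}\le6\zeta_{t+1}\gamma_t+C_1(\kappa/\zeta_{t+1}+b).\tag{6}$$

Our choices ensure $6\zeta_{t+1}(\tau_t+b)\le(\tau_{t+1}+b)/2$ and $\kappa/\zeta_{t+1}\le12\tau_{t+1}+b$. By induction, $\gamma_t\le24C_1(\tau_t+b)$. Finally, $\mathbb E\,\mathcal E(\hat\beta)\le\gamma_{r+1}$ by (2), and $\tau_{r+1}\le\kappa^{1-2^{-r}}N^{-2^{-r-1}}+\kappa$. This proves Theorem 2. □

### C. Merged Synthetic Data

In the last step of the protocol, party 1 uses its raw data only to estimate the remainder. Synthetic data with small relative error can serve the same purpose.

**Theorem 3 (risk for a user without raw data).** *Let $\ell(\beta;x,y)=\phi(x^T\beta,y)$ with $\|x\|\le1$ and $|y|\le1$, where $\phi$ is convex in its first argument and 1-Lipschitz in each argument. Let $n\ge3$, $0<\epsilon\le1$, and $0<\delta<1$. Each party can make one $(\epsilon,\delta)$-DP release, tailored to $\phi$, consisting of a weighted synthetic data set $\tilde P_k$ and a vector $c_k$, with the following property. For every $P$, the minimizer $\hat\beta$ of*

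$$\frac1g\sum_{k=1}^g\big\{\tilde P_k\ell(\beta)+\langle c_k,\beta\rangle\big\}\tag{7}$$

*over a fixed $1/n$-net $\mathcal N$ of $\mathbb B$ with at most $(3n)^p$ points satisfies*

$$\mathbb E\,\mathcal E(\hat\beta)=\tilde O\Big(\frac1{\sqrt{gn}}+\frac{(p/n)^{3/4}}{\sqrt\epsilon}+\frac{p^{3/2}}{n\epsilon}\Big).$$

*Proof.* We use the following result, in normalized form.

**Lemma 3** ([16, Theorem 3.1])**.** *Let $\mathcal F$ be a family of $\{0,1\}$-valued functions on a finite set $\mathcal Z$, and let $\zeta\in(0,1/2)$ and $\alpha\in(0,1)$. An $(\epsilon,\delta)$-DP algorithm maps any $S\in\mathcal Z^N$ to a nonnegative measure $\tilde P$ such that, with probability at least $1-\alpha$,*

$$|\tilde Pf-P_Sf|\le\zeta P_Sf+A/\zeta\quad\text{for all }f\in\mathcal F,$$

*where $A=\tilde O\big(\sqrt{\log|\mathcal Z|}\,\log(|\mathcal F|/\alpha)/(N\epsilon)\big)$. Here $\tilde O$ hides powers of logarithms of $N$, $1/\epsilon$, $1/\delta$, $1/\zeta$, $\log|\mathcal Z|$, and $\log(|\mathcal F|/\alpha)$.*

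Replace $\phi$ by its Moreau envelope in the first argument. Round the records to a $1/n$-net $\mathcal Z$ with $\log|\mathcal Z|=O(p\log n)$. These steps change all risks by $O(1/n)$, and $P$ now denotes the rounded population.

Party $k$ forms three blocks of size $N=\lfloor n/3\rfloor$. From the first two it computes $(\nu_k,v_k)$ as in round 1 of Sec. III-B. To the third block $S_k$ it applies Lemma 3 with $\alpha=1/(gn)$. The queries are the constant 1 and

$$\mathbb 1\{B_{\nu_k}(\beta;z)>4j/n\},\qquad\beta\in\mathcal N,\ 1\le j\le n.$$

It releases $\tilde P_k$ and $c_k=v_k-\tilde P_kG_{\nu_k}$. Privacy follows from parallel composition.

For all $\zeta\ge1/(4n)$ we may use a common $A=\tilde O(p^{3/2}/(n\epsilon))$ with $A\ge\kappa/\epsilon$. Summing the threshold queries with weights $4/n$ recovers $B_{\nu_k}$ to within $4/n$. Hence, with probability at least $1-1/n$, all $k$ and $\beta\in\mathcal N$ satisfy

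$$|\tilde P_kB_{\nu_k}(\beta)-P_{S_k}B_{\nu_k}(\beta)|\le\zeta P_{S_k}B_{\nu_k}(\beta)+O(A/\zeta).$$

Let $\mu$ and $\bar v$ be the averages of the $\nu_k$ and the $v_k$. Up to additive constants, (7) equals $\langle\bar v,\beta\rangle+g^{-1}\sum_k\tilde P_kB_{\nu_k}(\beta)$, and $L(\beta)$ equals $\langle PG_\mu,\beta\rangle+PB_\mu(\beta)$. On the event above, (2) shows that these two expressions differ on $\mathcal N$ by at most

$$\zeta\big(2\mathcal E(\beta)+\Gamma(\mu)\big)+U+O(A/\zeta),$$

where

$$U=\|\bar v-PG_\mu\|+2\sup_{\beta\in\mathbb B}\Big|\frac1g\sum_k(P_{S_k}-P)B_{\nu_k}(\beta)\Big|.$$

Given the anchors, each $B_{\nu_k}(\beta;z)$ is a 2-Lipschitz function of $x^T\beta$, bounded by 4 at $\beta=0$. Symmetrization and the Rademacher contraction inequality bound the expected supremum by $O((gN)^{-1/2})$. With (5), this gives $\mathbb EU=O(b)$.

Now compare $\hat\beta$ with the point of $\mathcal N$ nearest to $\beta^*$. For $\zeta\le1/4$, using (6) to bound $\mathbb E\,\Gamma(\mu)$, we obtain

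$$\mathbb E\,\mathcal E(\hat\beta)=O\big((gn)^{-1/2}+\zeta n^{-1/2}+A/\zeta\big).$$

Take $\zeta=\min\{1/4,A^{1/2}n^{1/4}\}$. □

### D. Lower Bound

**Theorem 4 (limits of every $r$-round protocol).** *Let $r\ge1$, $\epsilon>0$, $0\le\delta\le1/(4gnr^2)$, $p\le n$, and $\Lambda=\epsilon+\log(16gnr^3)$.*

*(a) If $p\ge160(r+1)\Lambda$, every $r$-round private protocol for median regression has*

$$\sup_P\mathbb E\,\mathcal E(\hat\beta)\ge\frac{\psi_r}{10(r+1)^2(12\Lambda)^{2r+2}}.$$

*The exponent $2r+2$ can be replaced by 4 if $(n/p)^{2^{-r}}\ge(12\Lambda)^4$.*

*(b) Let $M=\lceil192(r+1)^2\Lambda\rceil$. If $p\ge64(r+1)M^3\Lambda$, then*

$$R_r\ge\frac{\sqrt p}{2048(r+1)^2M^3\,n}.$$

*Proof.* The population will contain $r+1$ hidden sign vectors, and a good fit will require the last one. No party has enough data to find any of them alone. Together, the parties can find a vector only after they know the previous one. We prove this in an abstract form and then give two constructions.

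Let $\xi=e^{-\Lambda}$ and $q=\lfloor p/(r+1)\rfloor\ge p/(2r+2)$. Let $\theta=(\theta_0,\dots,\theta_r)$ consist of independent uniform vectors in $\{-1,1\}^q$.

A *chain* consists of a law $P^0$ with full support on a finite record set, and functions $h_0^\theta,\dots,h_r^\theta$ on that set. The function $h_0^\theta$ depends on $\theta$ only through $\theta_0$, and $h_j^\theta$ only through $(\theta_{j-1},\theta_j)$. We require that $\sum_j\max_\theta P^0|h_j^\theta|\le1$ and that

$$P^a_\theta=\Big(1+\sum_{j<a}h_j^\theta\Big)P^0,\qquad a=0,\dots,r+1,$$

are probability laws. The true population is $P_\theta^{r+1}$. We also require, for some $I>0$:

- **(C1)** For all $\theta$ and $a_1,\dots,a_n$, the likelihood ratio of $\bigotimes_iP_\theta^{a_i}$ to $(P^0)^n$ exceeds $e^I$ with probability at most $\xi$ under the former law.
- **(C2)** For every $j\ge1$ and every fixed $f$ with $|f|\le1$, $\Pr_\theta\{|P^0(fh_j^\theta)|>\xi\}\le\xi e^{-I}$.

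Condition (C1) gives a change of measure for one party. Suppose its records have laws $P_\theta^{a_i}$. Let $\Pr_0$ refer to the experiment in which they have law $P^0$ and nothing else is changed. Then every event $E$ satisfies

$$\Pr(E)\le\xi+e^I\Pr\nolimits_0(E).\tag{8}$$

**Lemma 4 (one party).** *Let $1\le t<a\le r+1$. Suppose all parties other than $k$ draw from $P_\theta^{t-1}$. Switching party $k$ from $P_\theta^a$ to $P_\theta^t$ changes the law of $(\theta,T_r)$ by at most*

$$\Delta=\tfrac n2\big((r+2)e^\epsilon\xi+\delta\big)$$

*in total variation.*

*Proof.* Switch one record at a time. Fix $\theta$ and the collection $X$ of all other records of all parties. Let $\Pi_z$ be the law of $T_r$ when the switched record is $z$, and let $\Pi=\sum_zP^0(z)\Pi_z$. Define

$$f(z)=\min\Big\{1,\ e^{-\epsilon}\frac{d\Pi_z}{d\Pi}(T_r)\Big\}.$$

This function is determined by $(X,T_r)$. DP gives $\Pi_z(E)\le e^\epsilon\Pi(E)+\delta$ for all $E$. So $\Pi_z-e^\epsilon f(z)\Pi$ is a nonnegative measure of mass at most $\delta$.

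The switch changes the law of $T_r$ by $\sum_{j=t}^{a-1}\sum_zP^0(z)h_j^\theta(z)\Pi_z$. After averaging over $(\theta,X)$, twice the total variation is therefore at most

$$\delta+e^\epsilon\sum_{j=t}^r\mathbb E\,|P^0(fh_j^\theta)|,\tag{9}$$

where the switched record has law $P^0$ in the expectation.

Under $\Pr_0$ for party $k$, the law of $(X,T_r)$ depends only on $\theta_0,\dots,\theta_{t-2}$. So for $j\ge t$, the function $f$ is independent of $(\theta_{j-1},\theta_j)$. By (C2) and (8), the event $|P^0(fh_j^\theta)|>\xi$ has probability at most $2\xi$ in (9). The $j$-th expectation is thus at most $\xi+2\xi\max_\theta P^0|h_j^\theta|$. Sum over $j$ and over the $n$ records. □

**Lemma 5 (all parties).** *Suppose a notion of success, depending only on $(\beta,\theta_r)$, has probability at most $\xi e^{-I}$ for each fixed $\beta\in\mathbb B$. When the population is $P_\theta^{r+1}$, the estimate of any $r$-round private protocol succeeds with probability less than $1/2$.*

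*Proof.* There are finitely many data sets. Given $T_{t-1}$, the laws of $W_{k,t}$ therefore have densities $\pi_{k,t}$ with respect to their average over $D_k$. Integrals below use these reference measures and the law of $T_0$. For fixed $\theta$, put

$$\lambda_{k,t}^a=\mathbb E_{D_k\sim(P_\theta^a)^n}\prod_{s=1}^t\pi_{k,s}(W_{k,s}\mid D_k,T_{s-1}).$$

If each party $k$ draws from $P_\theta^{a_k}$, then $T_t$ has density $\prod_k\lambda_{k,t}^{a_k}$. The factor $\lambda_{k,t}^a$ depends only on $(T_{t-1},W_{k,t})$, and it integrates over $W_{k,t}$ to $\lambda_{k,t-1}^a$. Define

$$\underline\lambda_{k,t}=\min_{t\le a\le r+1}\lambda_{k,t}^a,\qquad V_t=\int\prod_k\underline\lambda_{k,t}.$$

Then $V_0=1$. We show that little of this common mass is lost in each round.

Let $\tilde\lambda_k=\underline\lambda_{k,t-1}\lambda_{k,t}^t/\lambda_{k,t-1}^t$, taken to be zero when the denominator vanishes. Then $\tilde\lambda_k\le\lambda_{k,t}^t$, and $\tilde\lambda_k$ integrates over $W_{k,t}$ to $\underline\lambda_{k,t-1}\le\lambda_{k,t-1}^{t-1}$. In particular, $\int\prod_k\tilde\lambda_k=V_{t-1}$. Replacing one factor at a time gives

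$$\begin{aligned}V_{t-1}-V_t&\le\sum_k\int(\tilde\lambda_k-\underline\lambda_{k,t})_+\prod_{k'\ne k}\tilde\lambda_{k'}\\&\le\sum_k\sum_{a=t+1}^{r+1}\int(\lambda_{k,t}^t-\lambda_{k,t}^a)_+\prod_{k'\ne k}\lambda_{k',t-1}^{t-1}.\end{aligned}$$

The last integral is over $(T_{t-1},W_{k,t})$. It is the total variation between the laws of this pair, given $\theta$, in the two experiments of Lemma 4. Its mean over $\theta$ is therefore at most $\Delta$. Summing over $t$,

$$1-\mathbb EV_r\le gr^2\Delta\le\tfrac3{32}+\tfrac18=\tfrac7{32}.$$

Compare the true experiment with the one in which party 1 draws from $P_\theta^{r+1}$ and all others draw from $P_\theta^r$. Both transcript densities are at least $\prod_k\underline\lambda_{k,r}$. By the product form, the conditional law of $D_1$ given $(\theta,T_r)$ is the same in both. So the two laws of $(\theta,\hat\beta)$ are within total variation $7/32$.

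In the second experiment, only party 1 has data depending on $\theta_r$. Under $\Pr_0$ for that party, $\hat\beta$ is independent of $\theta_r$. By (8), success has probability at most $2\xi\le1/8$ in the second experiment, and hence at most $11/32$ in the true one. □

We verify (C2) with the following standard argument [21].

**Lemma 6 (correlation bound).** *Suppose $P^0(h^\theta h^{\theta'})\le H$ for all $\theta,\theta'$. Suppose also that, for each $\theta$, $\Pr_{\theta'}\{P^0(h^\theta h^{\theta'})>\xi^2/2\}\le\alpha$. Then $\Pr_\theta\{|P^0(fh^\theta)|>\xi\}\le4H\alpha/\xi^2$ whenever $|f|\le1$.*

*Proof.* Suppose $E=\{\theta:P^0(fh^\theta)>\xi\}$ is nonempty, and let $\bar h$ be the average of $h^\theta$ over $E$. By Cauchy–Schwarz,

$$\xi^2\le P^0\bar h^2\le\xi^2/2+H\alpha/\Pr(E).$$

So $\Pr(E)\le2H\alpha/\xi^2$. Repeat with $-f$. □

*Construction for part (a).* Write the first $q(r+1)$ coordinates of $\sqrt p\,\beta$ as $u=(u_0,\dots,u_r)$, with $u_j\in\mathbb R^q$. The choice $u=\theta$ is feasible. Choose an integer $K\equiv1\pmod4$ in $[4\Lambda,6\Lambda]$. Put $\rho=q/n$, $m_0=1$, and

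$$\eta_j=\tfrac14\min\{1,\sqrt{\rho/m_j}\},\qquad m_{j+1}=\frac{m_j\eta_j}{K^2}=\frac{\min\{m_j,\sqrt{\rho m_j}\}}{4K^2}.\tag{10}$$

Under $P^0$, a record has an independent uniform level $j\in\{0,\dots,r\}$, index $i\in\{1,\dots,q\}$, and sign $s$. It is a *link* with probability $m_j$ and a *wall* otherwise. A link of level $j\ge1$ also has independent uniform indices $i_1,\dots,i_K$ and signs $\sigma_1,\dots,\sigma_K$. The loss, multiplied by $(K+1)\sqrt p$, is

$$\begin{cases}|u_{j,i}-s|&\text{for walls and level-0 links},\\[2pt]\big|\sum_l\sigma_lu_{j-1,i_l}-s\,u_{j,i}\big|&\text{for other links}.\end{cases}$$

Each loss has the form $|y-x^T\beta|$ with $\|x\|\le1$ and $|y|\le1$. Since $(x,y)$ is a function of the record, any private protocol for median regression induces one on these records.

Let $h_j^\theta$ vanish except on links of level $j$, where

$$h_0^\theta=\eta_0\,s\,\theta_{0,i},\qquad h_j^\theta=\eta_j\,s\,\theta_{j,i}\prod_{l=1}^K\sigma_l\theta_{j-1,i_l}\quad(j\ge1).$$

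These functions have mean zero and disjoint supports, and they are bounded by $1/4$.

Take $I=q/16+\Lambda$. Since $m_j\eta_j^2\le\rho/16$, the likelihood ratio in (C1) has mean at most $(1+\rho/16)^n\le e^{q/16}$ under $\bigotimes_iP_\theta^{a_i}$. Markov's inequality gives (C1).

For (C2), let $o_j=\langle\theta_j,\theta_j'\rangle/q$. Then

$$P^0(h_j^\theta h_j^{\theta'})=\frac{m_j\eta_j^2}{r+1}\,o_j\,o_{j-1}^K\le|o_{j-1}|^K.$$

We have $2^{-K}\le\xi^2/2$, and $\Pr\{|o_{j-1}|>1/2\}\le2e^{-q/8}$ by Hoeffding's inequality. Lemma 6 gives the bound $8e^{2\Lambda-q/8}$. This is at most $\xi e^{-I}$ because $q\ge80\Lambda$.

We next show that a good fit must be close to $\theta_r$. Let $\bar u$ be $u$ clipped coordinatewise to $[-1,1]$, and put

$$e_j=\|u_j-\bar u_j\|_1/q,\qquad d_j=\|\bar u_j-\theta_j\|_1/q=1-\langle\bar u_j,\theta_j\rangle/q.$$

The mean scaled loss of a level-$j$ wall is $1+e_j$. Let $A_j(u)$ be that of a level-$j$ link under the true population. Direct calculation gives $A_0(u)-A_0(\theta)=e_0+\eta_0d_0$.

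For $j\ge1$, the sum $Y=\sum_l\sigma_l\theta_{j-1,i_l}$ is an odd integer, so

$$|Y-s\bar u_{j,i}|=|Y|-s\bar u_{j,i}\,\mathrm{sign}(Y).$$

Averaging over the last sign shows that, under $P^0$, the mean of $\mathrm{sign}(Y)\prod_l\sigma_l\theta_{j-1,i_l}$ equals the probability that $K-1$ uniform signs sum to zero. This step uses $K\equiv1\pmod4$. That probability is at least $1/K$.

The indices remain uniform under the true population. Replacing $(u_{j-1},u_j)$ by $(\theta_{j-1},\bar u_j)$ therefore changes $A_j$ by at most $K(d_{j-1}+e_{j-1})+e_j$. It follows that

$$A_j(u)-A_j(\theta)\ge\eta_jd_j/K-K(d_{j-1}+e_{j-1})-e_j.$$

Now add the link terms with weights $m_j$ and the wall terms with weights $1-m_j$. By (10), each $d_j$ with $j<r$ has a nonnegative coefficient. So does each $e_j$, because $m_j\le1/(4K^2)$ for $j\ge1$. The coefficient of $d_r$ is $Km_{r+1}$. Hence

$$\mathcal E(\beta)\ge\frac{Km_{r+1}d_r}{(r+1)(K+1)\sqrt p}.$$

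Call $\beta$ successful if $d_r\le1/2$. For fixed $\beta$, Hoeffding's inequality bounds the probability of success by $e^{-q/8}\le\xi e^{-I}$. By Lemma 5, the risk averaged over $\theta$ is at least $m_{r+1}/(5(r+1)\sqrt p)$.

It remains to bound $m_{r+1}$. Induction in (10) gives

$$m_j\ge\rho^{1-2^{-j}}(4K^2)^{-j}.$$

If $\rho^{-2^{-r}}\ge(4K^2)^2$, induction also gives $m_j\ge\rho^{1-2^{-j}}(4K^2)^{-2}$ for $j\le r+1$. Indeed, for $j\le r$ this bound implies $m_j\ge\rho$, so the minimum in (10) is $\sqrt{\rho m_j}$. Part (a) follows from

$$4K^2\le(12\Lambda)^2,\qquad\frac{p}{2(r+1)n}\le\rho\le\frac pn,\qquad p^{-1/2}(p/n)^{1-2^{-r-1}}=\psi_r.$$

*Construction for part (b).* The first chain loses a factor at every level. For large $r$ we use a chain with equal weights. Keep the notation $u$, and let $u_{-1}=\theta_{-1}$ be the fixed all-ones vector. Set

$$J=\lceil6/\xi^2\rceil,\qquad I=\frac q{8M^2},\qquad m=\frac I{8Mn}.$$

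Then $\log J\le3\Lambda$, $I\ge4M\Lambda$, and $m\le1/2$.

A *probe* $\omega$ is a list of $M$ indices $i_l$ and signs $\sigma_l$. It acts on $v\in\mathbb R^q$ by $\omega(v)=M^{-1}\sum_l\sigma_lv_{i_l}$. It is *aligned* with a sign vector $v$ if $\sigma_l=v_{i_l}$ for every $l$.

Under $P^0$, a record has zero loss with probability $1-m$. Otherwise it is a link, with a uniform level $j$ and $J$ pairs of independent uniform probes $(\omega_b,\omega_b')$. The loss of a link is

$$\frac1{2\sqrt p}\max_{b\le J}\{\omega_b(u_{j-1})-\omega_b'(u_j)\},$$

which is convex and 1-Lipschitz in $\beta$. On links of level $j$, let

$$h_j^\theta=\frac1J\sum_{b=1}^J\Big(4^M\,\mathbb 1\{\omega_b,\omega_b'\text{ are aligned with }\theta_{j-1},\theta_j\text{ respectively}\}-1\Big),$$

and let it vanish elsewhere. Under the true population, one uniformly chosen pair in each link is thus conditioned to be aligned. Also $\sum_j\max_\theta P^0|h_j^\theta|\le2m\le1$.

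The likelihood ratio in (C1) is at most $e^{2MX}$, where $X\sim\mathrm{Bin}(n,m)$ counts the links. Since

$$\Pr\{X>I/(2M)\}\le e^{2nm-I/(2M)}=e^{-I/(4M)}\le\xi,$$

condition (C1) holds. For (C2), independence of the pairs gives

$$P^0(h_j^\theta h_j^{\theta'})\le J^{-1}(1+o_{j-1})^M(1+o_j)^M\le4^M.$$

The middle expression is at most $e/J\le\xi^2/2$ unless $o_{j-1}+o_j>1/M$. That event has probability at most $e^{-q/(4M^2)}=e^{-2I}$. Lemma 6 gives the bound $4^{M+1}e^{2\Lambda-2I}\le\xi e^{-I}$.

Let $a_j=\langle u_j,\theta_j\rangle/q$, so that $a_{-1}=1$. The aligned pair shows that the mean of the maximum at level $j$ is at least $a_{j-1}-a_j$. The sum over levels is thus at least $1-a_r$.

At $u=\theta$, the aligned pair contributes zero, and each other pair contributes $1/M$ times a sum of $2M$ independent signs. The sub-Gaussian maximal inequality bounds the mean of the maximum by $2\sqrt{(\log J)/M}\le1/(4r+4)$. Consequently,

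$$\mathcal E(\beta)\ge\frac m{2(r+1)\sqrt p}\Big(\frac34-a_r\Big).$$

Call $\beta$ successful if $a_r>1/2$. Since $\|u_r\|^2\le p$, a fixed $\beta$ succeeds with probability at most $e^{-q^2/(8p)}\le e^{-2I}\le\xi e^{-I}$. Lemma 5 gives $R_r\ge m/(16(r+1)\sqrt p)$. Substituting $m=q/(64M^3n)$ proves part (b). □

Three observations relate these results to horizontal merging.

- For $r=1$, part (a) gives a lower bound of order $p^{1/4}n^{-3/4}/\Lambda^4$ when $320\Lambda\le p\le n$ and $\delta\le1/(4gn)$. The number of parties enters only through $\log g$. Better synthesizers, larger synthetic samples, and corrections after merging cannot remove this error.
- The lower bound covers unequal parties, with $n=\max_kn_k$ and $\epsilon=\max_k\epsilon_k$. It also covers users without raw data. For $p>n$, the bound for dimension $n$ applies, under its assumptions, by leaving coordinates unused.
- Theorem 3 gives a minimax version of the conjecture in [1] for corrected synthetic data. Take $\epsilon$ constant, $1/\delta$ polynomial in $n$, $g$ a positive power of $n$, and $p\le n^{1/3-c}$ for a fixed $c>0$. For median regression, the releases alone then improve on one party's minimax risk $n^{-1/2}$ by a power of $n$.

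## IV. Summary and Discussion

We have determined the worst-case value of private sharing for Lipschitz convex learning, under the assumptions of Theorem 1 and up to its factors. One round is worth $\min\{g,\sqrt{n/p}\}$ parties. Each further round halves the remaining gap in the exponent of $n/p$. When $g$, $n$, and $p$ grow polynomially, the number of rounds needed to match pooled data changes at $g=n/p$ from constant, through $\log\log n$, to at least a power of $n$.

The results are theoretical, and the constants and logarithmic factors are too large to predict performance at small sample sizes. The lower bounds use nonsmooth losses and worst-case populations, so smooth or well-specified models may benefit more from sharing. Protocols with secure aggregation are outside Definition 2.

Our bounds do not match in their dependence on $p$ under pure DP or for a one-round user without raw data. They also do not match in $\epsilon$ as $\epsilon\to0$. Closing these gaps and treating parties with different populations are topics for future research.
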